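# The Sample Complexity of Online Reinforcement Learning with Density Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Density ratios let a reinforcement learner judge one policy from data collected by another. We study them in the online setting. The learner has a class $\mathcal F$ containing the optimal value function, and a class $\mathcal W$ containing the ratio of each policy's occupancy measure to one unknown reference measure.

The best known sample complexity for this problem scales as $C^2/\epsilon^4$, where $C$ is the coverability coefficient. Amortila et al. (2024) obtained $C/\epsilon^2$ only by modeling ratios against mixtures of policies, and asked whether ratios of pure policies can give this rate. We show that they do whenever they share a reference measure. Our algorithm needs $\tilde O(H^2C\log(|\mathcal F||\mathcal W|)/\epsilon^2)$ episodes of length $H$, which is optimal up to logarithms and one factor of $H$. It forecasts Bellman residuals so as to pass importance weighted tests on entire sequences of policies. The cost of describing the data distribution is then paid once for the whole run.

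## 1 Introduction

In reinforcement learning with function approximation, Bellman errors are hard to estimate because each state may be seen only once. Squared Bellman errors can be estimated if the value class is closed under Bellman backups, but this is a strong requirement. An alternative, common in offline learning, is to model the ratio between each policy's occupancy measure and a fixed reference measure. Reweighting by this ratio turns an average over the data into an average under the policy.

We consider the same kind of model in the online setting. The learner starts without data. It neither knows the reference measure nor can sample from it, and the ratios may be arbitrarily large. The only structural condition is bounded coverability [15]. The goal is to find a near-optimal policy in as few episodes as possible.

Amortila, Foster, Jiang, Sekhari and Xie [1] gave the first algorithm for this problem, GLOW. Its difficulty is that online data come from a mixture of all past policies. After $K$ policies, describing the correct importance weight takes about $K\log|\mathcal W|$ bits, and GLOW pays this price in the confidence bound for every value function. Its sample complexity therefore scales as $1/\epsilon^4$. It improves to $1/\epsilon^2$ if $\mathcal W$ is assumed to contain the ratios against all mixtures. Whether pure-policy ratios allow $1/\epsilon^2$ is left open in [1, Section 3.2].

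A natural way to share the price is to test all played policies together. Their importance weights are individually large, but their average is bounded. This approach meets two obstacles. First, a failed test on a group does not say which member to discard, and the optimal value function must never be discarded. Second, the relevant group includes policies that have not been chosen yet.

We remove both obstacles with a forecaster. At every observed state-action pair, it predicts the Bellman residual of every value function. Its predictions pass the group tests for all possible runs at once, and they stay small on the optimal value function. The learner discards a function when the *forecasts* of its residuals become large. To make the group tests sharp, we use importance weights that change little when most of the run is deleted at random, and we charge each test its second moment.

The resulting algorithm has regret $\tilde O(H\sqrt{CT\log(|\mathcal F||\mathcal W|)})$ over $T$ episodes, and we prove a lower bound with the same dependence on $C$, $T$ and the class sizes, up to logarithms. This answers the question of [1] for ratios with a common reference. The assumption in [1] is weaker, since it concerns only pairs of policies, whose supports may be unrelated. Under that assumption we obtain $1/\epsilon^2$ when boundedly many policies cover the supports of the others, and $1/\epsilon^3$ in general.

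## 2 Related Work

Occupancy ratios are widely used in offline evaluation and learning [9, 16, 18]. Xie and Jiang [16] combine a realizable value class with the ratios of all greedy policies to a fixed data distribution. Van der Laan and Kallus [12] show that ratio realizability alone supports offline evaluation. In these works the data are drawn from the reference measure, so no adaptively chosen mixture arises.

The closest work is [1], discussed above. Other online guarantees under coverability use Bellman completeness [15] or resets [10]. Huang, Chen and Jiang [6] learn occupancies online in low-rank MDPs. Our outer loop is the optimistic scheme of [8, 15], with forecasts in place of squared Bellman errors, and our potential argument is a variant of the one in [15].

Several of our tools are known. Weighting pooled data by a mixture density is due to Veach and Guibas [13]. Yan, Chaudhuri and Javidi [17] combine such weights with a penalty on the uncentered second moment, which is additive over data points; a similar penalty appears in [1]. We use this form of penalty in Lemma 11. The forecaster is an instance of defensive forecasting [14], with the multiplicative update of [3], and its guarantee is a form of outcome indistinguishability [4]. The subsampling argument is a chained version of Maurey's method [11].

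## 3 Problem Setup

We have an unknown MDP with a countable state space $\mathcal X$, a finite action set $\mathcal A$ and horizon $H$. Write $\mathcal Z=\mathcal X\times\mathcal A$. An episode starts from a fixed unknown distribution and produces pairs $z_h=(x_h,a_h)$ and rewards $r_h\ge0$ with $\sum_h r_h\le1$. A policy $\pi$ has expected return $J(\pi)$ and occupancy measures $d_h^\pi(z)=\Pr^\pi(z_h=z)$. The optimal return is $J^\star$ and the optimal action-value function is $Q^\star$.

The learner has a finite class $\mathcal F$ of functions $f=(f_1,\dots,f_H)$ with $f_h:\mathcal Z\to[0,1]$. Let $\pi_f$ be the greedy policy of $f$, with ties broken by a fixed rule, and let $\Pi=\{\pi_f:f\in\mathcal F\}$. The coverability coefficient [15] is
$$
C=\max_{h}\sum_{z}\max_{\pi\in\Pi}d_h^\pi(z)\ge1 .
$$
The learner also has a finite class $\mathcal W$ of functions $\mathcal Z\to[0,\infty)$.

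**Assumption A.** $Q^\star\in\mathcal F$.

**Assumption B.** There are unknown functions $\lambda_h:\mathcal Z\to[0,\infty)$ and a number $\xi\ge0$ such that, for every $\pi\in\Pi$ and $h\in[H]$, some $w\in\mathcal W$ satisfies
$$
\sum_z|d_h^\pi(z)-w(z)\lambda_h(z)|\le\xi .
$$

The main case is $\xi=0$, which says that $\mathcal W$ contains each ratio $d_h^\pi/\lambda_h$. The learner is not told which function belongs to which policy. The reference need not provide useful coverage: it may be the occupancy of the uniformly random policy. It also suffices to model ratios of state marginals, since multiplying them by the known policies enlarges $\mathcal W$ by a factor of at most $H|\mathcal F|$.

If the learner plays $\pi^{(1)},\dots,\pi^{(T)}$, its regret is $\mathrm{Reg}=\sum_i(J^\star-J(\pi^{(i)}))$. The uniform mixture of these policies has suboptimality $\mathrm{Reg}/T$.

**Notation.** Put $f_{H+1}=0$ and $v(f)=\mathbb E\max_a f_1(x_1,a)$. The residual vector $\Delta_h\in[-1,1]^{\mathcal F}$ of an episode has coordinates
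$$
\Delta_h(f)=\tfrac12\big(f_h(z_h)-r_h-\max_a f_{h+1}(x_{h+1},a)\big).
$$
The coordinate vectors of $\mathbb R^{\mathcal F}$ are $\mathbf 1_f$. Logarithms are natural unless marked. The notation $\tilde O$ hides factors polylogarithmic in $H,C,T$ and $1/\epsilon$. Proofs are in the appendix.

## 4 Importance Weights for a Sequence of Policies

We first describe how data from earlier rounds can stand in for later rounds. Fix one state-action pair, and let $g_1,\dots,g_K\ge0$ be its densities under the policies of $K$ rounds. Define
$$
G_t=\sum_{s\le t}g_s,\qquad \rho=\max_t g_t,\qquad \sigma_t=\min\{1,\rho/G_t\},
$$
with $\sigma_t=1$ if $G_t=0$. Thus $1/K\le\sigma_t\le1$, and $\sigma_t$ is small once the pair is well covered.

### 4.1 Weights with Bounded Total Mass

For $s<t$, the weight that an observation from round $s$ gives to round $t$ is
$$
\omega_{s,t}=G_s\Big(\frac1{G_{t-1}}-\frac1{G_t}\Big), \tag{1}
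$$
with $\omega_{s,t}=0$ if $G_s=0$. Multiplying all the $g_t$ by a positive constant leaves these weights unchanged, so the unknown reference measure cancels.

**Theorem 1.** The weights are nonnegative and satisfy:

- (a) $\sum_{t>s}\omega_{s,t}\le1$ and $\sum_{t>s}\omega_{s,t}^2\le\sigma_s$ for every $s$;
- (b) $\big|g_t-2\sum_{s<t}g_s\omega_{s,t}\big|\le g_t\sigma_t$ for every $t$;
- (c) $\sum_t g_t\sigma_t\le\rho(1+\log K)$.

Parts (a) and (b) bound the second moment and the bias by the same quantity $\sigma$. Part (c) will relate this quantity to coverability.

### 4.2 Random Thinning

The weights depend on all $K$ densities. However, their action on any fixed bounded vector can be approximated from a small random subset.

**Theorem 2.** Keep each $g_t$ independently with probability $q\in(0,1]$, and otherwise replace it by zero. Let $\hat\omega$ be the weights (1) of the resulting sequence. For every $s$ and every fixed $\phi\in[-1,1]^K$,
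$$
\mathbb E\Big(\sum_{t>s}(\hat\omega_{s,t}-\omega_{s,t})\phi_t\Big)^2\le\frac{1700\,\sigma_s}{q}.
$$

Thinning multiplies the expected description length by $q$, while the bound on the squared error grows as $1/q$. All rates $q$ will therefore have the same cost.

## 5 Online Learning with Density Ratios

The algorithm runs for $K$ rounds of $n$ episodes each, with one policy per round. It has three components.

#### Key Technique 1: Tests on Entire Runs

A *sketch* is a possibly empty set $S$ of triples $(t,f,w)\in[K]\times\mathcal F\times\mathcal W$ with distinct values of $t$. It represents a guess about the value functions and ratios in some of the rounds.

Given $S$ and $z$, put $g_t=w(z)$ if $(t,f,w)\in S$, and $g_t=0$ if round $t$ is absent. Let $\omega^S_{s,t}(z)$ be the weights (1), and define
$$
u_s^S(z)=\sum_{(t,f,w)\in S:\ t>s}\omega^S_{s,t}(z)\,\mathbf 1_f .
$$
By Theorem 1(a), $\|u_s^S(z)\|_1\le1$.

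Let $m=\lceil\log_2K\rceil$. A *test* is a triple $\tau=(j,S,S')$ consisting of a level $j\in\{0,\dots,m\}$ and two sketches. Its vector and prior weight are
$$
b_\tau(s,z)=\frac{2^{-j}}8\big(u_s^S(z)-u_s^{S'}(z)\big),\qquad
P(\tau)=\frac{(K|\mathcal F||\mathcal W|)^{-|S|-|S'|}}{16(m+1)} .
$$
We have $\|b_\tau\|_1\le1/4$. Also $\sum_\tau P(\tau)\le1/2$, because $\sum_S(K|\mathcal F||\mathcal W|)^{-|S|}=(1+1/K)^K<\sqrt8$. The set of tests is finite and is fixed before learning starts.

#### Key Technique 2: Forecasting with Second-Moment Control

The forecaster keeps a positive balance for every test and every value function. Initially $B_\tau=P(\tau)$ and $B_f=1/(2|\mathcal F|)$. On receiving a round number $s$ and a pair $z$, it computes
$$
\alpha=\sum_\tau B_\tau b_\tau(s,z),\qquad e(f)=\operatorname{clip}_{[-1,1]}\big(16\,\alpha(f)/B_f\big). \tag{2}
$$
It then receives a residual vector $\Delta\in[-1,1]^{\mathcal F}$ and updates
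$$
B_\tau\leftarrow B_\tau\big(1+\langle b_\tau(s,z),\Delta-e\rangle\big),\qquad
B_f\leftarrow B_f\Big(1-\frac{e(f)(\Delta(f)-e(f))}{16}\Big). \tag{3}
$$

**Theorem 3.** Let $e_i$ be the forecasts on any finite input sequence $(s_i,z_i,\Delta_i)$. For every test $\tau$, writing $b_i=b_\tau(s_i,z_i)$, and for every $f\in\mathcal F$,
$$
\sum_i\langle b_i,\Delta_i-e_i\rangle\le\sum_i\langle b_i,\Delta_i-e_i\rangle^2+\log\frac1{P(\tau)}, \tag{4}
$$
$$
\frac34\sum_i e_i(f)^2\le\sum_i e_i(f)\Delta_i(f)+16\log(2|\mathcal F|). \tag{5}
$$

#### Key Technique 3: Elimination by Forecasts

The residuals of $Q^\star$ have conditional mean zero. Inequality (5) therefore bounds its total squared forecast by a quantity that does not depend on the number of tests. We can safely discard any function that exceeds this bound.

Inequality (4) holds for all sketches, including those obtained by thinning the run that eventually occurs. It will imply that the functions actually played have small Bellman error on average over the run. We never need an accurate estimate of the Bellman error of an individual function.

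### 5.1 Algorithm

Set $T=nK$ and $\Lambda=\log(8HK|\mathcal F||\mathcal W|/\delta)$. Let $\hat v_k(f)$ be the average of $\max_af_1(x_1,a)$ over the initial states seen before round $k$, with $\hat v_1=0$.

> **Algorithm 1: Optimism with Forecast Residuals**
>
> 1. Input: $\mathcal F,\mathcal W,K,n$ and $\delta\in(0,1)$. Start a separate forecaster for each layer $h$.
> 2. For $k=1,\dots,K$:
>    - Form the candidate set $\mathcal F_k=\{f:\sum_{i\le(k-1)n}e_{i,h}(f)^2\le68\Lambda\text{ for all }h\}$.
>    - Choose $f^k\in\arg\max_{f\in\mathcal F_k}\hat v_k(f)$, or any function if $\mathcal F_k$ is empty.
>    - Play $\pi_{f^k}$ in episodes $i=(k-1)n+1,\dots,kn$. At layer $h$ of episode $i$, compute $e_{i,h}$ from $(k,z_{i,h})$ by (2), then apply (3) with the observed residual $\Delta_{i,h}$.
> 3. Output the uniform mixture of $\pi_{f^1},\dots,\pi_{f^K}$.

### 5.2 Analysis

Our main result bounds the regret. The algorithm does not need to know $\xi$.

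**Theorem 4.** There is an absolute constant $c_0$ such that, under Assumptions A and B, Algorithm 1 satisfies with probability at least $1-\delta$
$$
\mathrm{Reg}\le c_0H\log^2(2K)\,\big(nC+K\Lambda+T\xi\big).
$$

For $\xi=0$, balancing the first two terms gives regret $\tilde O(H\sqrt{CT\log(|\mathcal F||\mathcal W|/\delta)})$. The corresponding sample complexity is as follows.

**Corollary 5.** Let $\epsilon\in(0,1)$. There are $K=\tilde O(HC/\epsilon)$ and $n=\tilde O(H\Lambda/\epsilon)$ with the following property. If Assumptions A and B hold with $\xi\le\xi_\epsilon:=\epsilon/(3c_0H\log^2(2K))$, then the output is $\epsilon$-optimal with probability at least $1-\delta$. The number of episodes is
$$
\tilde O\Big(\frac{H^2C\log(|\mathcal F||\mathcal W|/\delta)}{\epsilon^2}\Big).
$$

We next turn to the pairwise assumption of [1]. It provides a finite class $\mathcal W_0$ of $[0,\infty]$-valued functions containing $d_h^\pi/d_h^{\pi'}$ for all $\pi,\pi'\in\Pi$ and all $h$. Here $x/0=\infty$ for $x>0$, and $0/0=1$.

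**Definition 6.** The support number $N_\xi$ is the least $N\ge1$ such that, at each layer $h$, there are $N$ policies in $\Pi$ whose supports together contain all but $\xi$ of the mass of every $d_h^\pi$, $\pi\in\Pi$.

The covering policies only have to visit the relevant pairs with positive probability, however small.

**Corollary 7.** Suppose Assumption A and the pairwise assumption hold. Given any integer $N\ge N_{\xi_\epsilon}$, one can find an $\epsilon$-optimal policy with probability at least $1-\delta$ using
$$
\tilde O\Big(\frac{H^2C\,\big(\log(|\mathcal F|/\delta)+N\log|\mathcal W_0|\big)}{\epsilon^2}\Big)
$$
episodes. The choice $N=\lceil C/\xi_\epsilon\rceil=\tilde O(HC/\epsilon)$ is always valid.

Finally, the standard bandit argument [2] gives a lower bound within our assumptions.

**Theorem 8.** Let $H,L\ge1$, $A\ge2$ and $T\ge LHA$ be integers. There are classes with $|\mathcal W|\le|\mathcal F|=(HA)^L$, and a family of MDPs satisfying Assumptions A and B with $\xi=0$ and $C\le2(A+1)$, such that the following holds. For every learner using $T$ episodes, on some MDP in the family, the output has suboptimality greater than $\frac1{64}\sqrt{LHA/T}$ with probability at least $1/7$.

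### 5.3 Discussion

We compare the numbers of episodes needed for accuracy $\epsilon$, omitting logarithmic factors and the log-cardinalities of the classes.

- With a common reference, Algorithm 1 needs $H^2C/\epsilon^2$. The previous bound was $H^4C^2/\epsilon^4$, obtained by forming pairwise ratios and applying [1, Theorem 3.2].
- With ratios against mixtures, GLOW needs $H^2C/\epsilon^2$ [1, Theorem 3.1]. Corollary 5 matches this bound, including its linear dependence on $\log(|\mathcal F||\mathcal W|)$, without modeling any mixture.
- With pairwise ratios that also include the uniformly random policy, Assumption B holds and the bound is again $H^2C/\epsilon^2$. Thus one additional policy replaces all the mixtures.
- With only the pairwise assumption, Corollary 7 gives at most $H^3C^2/\epsilon^3$. This improves on [1] under its own assumptions. We do not prove a $1/\epsilon^2$ rate in this case when the support number is unbounded.
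- Every learner needs $HC/\epsilon^2$ in the worst case, by Theorem 8, and this lower bound is also linear in $\log(|\mathcal F||\mathcal W|)$. A factor of $H$ separates it from Corollary 5.

These guarantees are statistical. Like GLOW, Algorithm 1 is not computationally efficient.

## 6 Conclusion

We studied online reinforcement learning with a realizable value class and density ratios relative to an unknown reference measure. Earlier work reached the $1/\epsilon^2$ rate by assuming that ratios against mixtures are also realizable. We attain this rate without that assumption, using a forecaster that turns tests on entire runs into an elimination rule for individual value functions. The dependence on accuracy, coverability and combined class size is optimal up to logarithms.

## A Preliminaries

### A.1 Summary of Notation

Episode $i$ belongs to round $k(i)=\lceil i/n\rceil$. Expectation conditional on the episodes before $i$ is written $\mathbb E_i$. We put $\delta'=\delta/(4H)$.

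When a layer $h$ is fixed, we drop its subscript and write $z_i,\Delta_i,e_i,\lambda$. We also use the following notation.

- $d_k=d_h^{\pi_{f^k}}$ is the occupancy in round $k$.
- $\mathcal E(z)=\mathbb E[\Delta_h\mid z_h=z]\in[-1,1]^{\mathcal F}$, with coordinates $\mathcal E(z,f)$. It does not depend on the policy, and $\mathcal E(z,Q^\star)=0$.
- $w_k\in\mathcal W$ is a function given by Assumption B for $d_k$, and $\tilde d_k=w_k\lambda$.
- $S^\star=\{(k,f^k,w_k):k\in[K]\}$ is the sketch of the actual run. Its weights and vectors are $\omega^\star$ and $u^\star$.
- $\sigma_k(z)$ is the quantity from Section 4 for the sequence $g_t=w_t(z)$.

Finally, define
$$
\Sigma=\sum_{i=1}^T\sigma_{k(i)}(z_i),\qquad \Gamma=\sum_{k=1}^K\sum_z\tilde d_k(z)\sigma_k(z).
$$

### A.2 Elementary Facts

We use the inequalities
$$
\exp(y-y^2)\le1+y\quad(|y|\le\tfrac12),\qquad \exp(y)\le1+2y\quad(0\le y\le1). \tag{6}
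$$
Ville's inequality states that a nonnegative supermartingale started at 1 ever exceeds $1/p$ with probability at most $p$. Doob's inequality states that $\mathbb E\max_{t\le K}M_t^2\le4\mathbb EM_K^2$ for a square-integrable martingale.

Under $\pi_f$ we have $f_h(z_h)=\max_af_h(x_h,a)$, so the residuals of $f$ telescope. This gives the standard identity [7]
$$
v(f)-J(\pi_f)=2\sum_{h=1}^H\mathbb E^{\pi_f}\Delta_h(f). \tag{7}
$$

## B Proofs for Section 4

**Proof of Theorem 1.** (a) The case $G_s=0$ is trivial. Otherwise the weights are nonnegative and their sum telescopes to $1-G_s/G_K\le1$. Moreover,
$$
\omega_{s,t}=\frac{G_sg_t}{G_{t-1}G_t}\le\frac{g_t}{G_t}\le\sigma_s ,
$$
which gives the bound on the sum of squares.

(b) If $G_{t-1}=0$, then the sum vanishes and $\sigma_t=1$. Otherwise, the identity $2g_sG_s=G_s^2-G_{s-1}^2+g_s^2$ gives
$$
2\sum_{s<t}g_s\omega_{s,t}=g_t\Big(1-\frac{g_t}{G_t}+\frac{\sum_{s<t}g_s^2}{G_{t-1}G_t}\Big).
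$$
Since $\sum_{s<t}g_s^2\le\min\{\rho,G_{t-1}\}G_{t-1}$, both fractions lie in $[0,\sigma_t]$.

(c) We may assume $\rho>0$. The function $x\mapsto\min\{1,\rho/x\}$ is nonincreasing and $G_K\le K\rho$. Hence
$$
\sum_tg_t\sigma_t\le\int_0^{K\rho}\min\{1,\rho/x\}\,dx=\rho(1+\log K).\qquad\square
$$

**Proof of Theorem 2.** Let $U=\sum_{t>s}(\hat\omega_{s,t}-\omega_{s,t})\phi_t$. By Theorem 1(a), $|U|\le2$, which settles the case $\sigma_s=1$. So assume $G_s>\rho>0$ and $\sigma_s=\rho/G_s$.

Let $\hat g_t=g_t/q$ if $t$ is kept, and $\hat g_t=0$ otherwise. Denote the partial sums by $\hat G_t$. By scale invariance, this sequence has weights $\hat\omega$. Its entries are independent, with means $g_t$ and variances at most $g_t^2/q\le\rho g_t/q$.

We first bound $D=\max_{t\ge s}|\hat G_t/G_t-1|$ by an argument of Hájek–Rényi type [5]. Consider the martingale
$$
M_t=\frac{\hat G_s-G_s}{G_s}+\sum_{s<l\le t}\frac{\hat g_l-g_l}{G_l},\qquad s\le t\le K.
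$$
Using $g_l/G_l^2\le1/G_{l-1}-1/G_l$, we get
$$
\mathbb EM_K^2\le\frac\rho q\Big(\frac1{G_s}+\sum_{l>s}\frac{g_l}{G_l^2}\Big)\le\frac{2\sigma_s}q .
$$
Summation by parts gives $\hat G_t-G_t=G_tM_t-\sum_{l=s}^{t-1}g_{l+1}M_l$. Therefore $D\le2\max_t|M_t|$, and Doob's inequality yields $\mathbb ED^2\le32\sigma_s/q$.

Next put $\kappa_t=G_s/(G_{t-1}G_t)$, so that $\omega_{s,t}=g_t\kappa_t$. Define
$$
R=\sum_{t>s}(\hat g_t-g_t)\kappa_t\phi_t .
$$
Independence and Theorem 1(a) give $\mathbb ER^2\le\sum_{t>s}\omega_{s,t}^2/q\le\sigma_s/q$.

Suppose $D\le1/2$. Then $\hat\kappa_t=\hat G_s/(\hat G_{t-1}\hat G_t)$ is well defined and positive, and
$$
1-3D\le\frac{(1-D)^2}{1+D}\le\frac{\kappa_t}{\hat\kappa_t}\le\frac{(1+D)^2}{1-D}\le1+7D .
$$
Since $U=R+\sum_{t>s}\hat\omega_{s,t}(1-\kappa_t/\hat\kappa_t)\phi_t$, it follows that $|U|\le|R|+7D$. This bound also holds when $D>1/2$, because $|U|\le2$. Consequently
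$$
\mathbb EU^2\le(1+7\sqrt{32})^2\,\sigma_s/q\le1700\,\sigma_s/q.\qquad\square
$$

## C Deviation Bounds

**Proof of Theorem 3.** Every multiplier in (3) is at least $1/2$, so all balances stay positive. In one step, their sum changes by
$$
\sum_f\Big(\alpha(f)-\frac{B_fe(f)}{16}\Big)\big(\Delta(f)-e(f)\big).
$$
If coordinate $f$ is not clipped in (2), its first factor is zero. If it is clipped to $1$, the first factor is nonnegative and the second is nonpositive. Clipping to $-1$ reverses both signs. Thus the sum of the balances never increases, and each balance is always at most 1.

Suppose a balance starts at $p$ and is multiplied by factors $1+y_i$ with $|y_i|\le1/2$. By (6),
$$
\sum_i(y_i-y_i^2)\le\log(1/p).
$$
For $B_\tau$, this is (4). For $B_f$, we have $y_i=e_i(f)(e_i(f)-\Delta_i(f))/16$ and $y_i^2\le e_i(f)^2/64$. Multiplying by 16 gives (5). $\square$

**Lemma 9.** With probability at least $1-\delta$, the following statements all hold.

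(i) At every layer and for every $I\le T$, we have $\sum_{i\le I}e_i(Q^\star)^2\le68\Lambda$.

(ii) At every layer and for every test $\tau$, with $b_i=b_\tau(k(i),z_i)$,
$$
n\sum_{k,z}d_k(z)\langle b_\tau(k,z),\mathcal E(z)\rangle-\sum_i\langle b_i,e_i\rangle
\le\sum_i\Big(\langle b_i,\Delta_i\rangle^2+\langle b_i,\Delta_i-e_i\rangle^2\Big)+2\log\frac1{P(\tau)\delta'} .
$$

(iii) At every layer, $\Sigma\le2n(\Gamma+K\xi)+K\Lambda$.

(iv) For every $k\ge2$ and every $f$, we have $|\hat v_k(f)-v(f)|\le\sqrt{\Lambda/(2n(k-1))}$.

**Proof.** We show that each of (i)–(iii) fails at a fixed layer with probability at most $\delta'$.

(i) The forecast $e_i$ is determined by the earlier episodes and $z_i$. Conditional on these, $\Delta_i(Q^\star)\in[-1,1]$ has mean zero. By Hoeffding's lemma,
$$
\exp\Big(\sum_{i\le I}\big(e_i(Q^\star)\Delta_i(Q^\star)-\tfrac12e_i(Q^\star)^2\big)\Big)
$$
is a supermartingale. Ville's inequality bounds its exponent by $\log(1/\delta')$ for all $I$. Combining this with (5) gives
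$$
\sum_{i\le I}e_i(Q^\star)^2\le64\log(2|\mathcal F|)+4\log(1/\delta')\le68\Lambda .
$$

(ii) Fix $\tau$ and put $X_i=\langle b_i,\Delta_i\rangle\in[-1/4,1/4]$. By (6),
$$
\mathbb E_i\exp(-X_i-X_i^2)\le1-\mathbb E_iX_i\le\exp(-\mathbb E_iX_i).
$$
Hence, except with probability $P(\tau)\delta'$,
$$
\sum_i(\mathbb E_iX_i-X_i)\le\sum_iX_i^2+\log\frac1{P(\tau)\delta'} .
$$
Here $\mathbb E_iX_i=\sum_zd_{k(i)}(z)\langle b_\tau(k(i),z),\mathcal E(z)\rangle$. Take a union bound over $\tau$ and add (4).

(iii) Fix a deterministic sequence in $\mathcal W^K$, define $\sigma$ from it, and put $X_i=\sigma_{k(i)}(z_i)\in[0,1]$. By (6), $\mathbb E_i\exp(X_i)\le\exp(2\mathbb E_iX_i)$. Ville's inequality and a union bound show that
$$
\sum_iX_i\le2\sum_i\mathbb E_iX_i+\log(|\mathcal W|^K/\delta')
$$
for all such sequences simultaneously. The last term is at most $K\Lambda$. For the realized sequence $w_1,\dots,w_K$, the first term on the right is $2n\sum_{k,z}d_k(z)\sigma_k(z)$. By Assumption B, this is at most $2n(\Gamma+K\xi)$.

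(iv) The initial states are i.i.d. By Hoeffding's inequality, this statement fails with probability at most $2K|\mathcal F|\exp(-\Lambda)\le\delta/4$.

The total failure probability is at most $3H\delta'+\delta/4=\delta$. $\square$

## D Technical Lemmas

Throughout this section, we fix a layer and a run on which the conclusions of Lemma 9 hold.

**Lemma 10.** We have $\Gamma\le(1+\log K)(C+K\xi)$ and
$$
\sum_{t,z}d_t(z)\mathcal E(z,f^t)\le2\sum_{s,z}d_s(z)\langle u_s^\star(z),\mathcal E(z)\rangle+\Gamma+3K\xi .
$$

**Proof.** Apply Theorem 1(c) at each $z$ and multiply by $\lambda(z)$. This gives $\Gamma\le(1+\log K)\sum_z\max_t\tilde d_t(z)$. The first claim follows from $\max_t\tilde d_t\le\max_td_t+\sum_t|\tilde d_t-d_t|$.

In the same way, Theorem 1(b) gives
$$
\Big|\tilde d_t(z)-2\sum_{s<t}\tilde d_s(z)\omega^\star_{s,t}(z)\Big|\le\tilde d_t(z)\sigma_t(z).
$$
Since $|\mathcal E(z,f^t)|\le1$, summing over $t$ and $z$ yields
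$$
\sum_{t,z}\tilde d_t(z)\mathcal E(z,f^t)\le2\sum_{s,z}\tilde d_s(z)\langle u_s^\star(z),\mathcal E(z)\rangle+\Gamma .
$$
Replacing $\tilde d$ by $d$ changes the left side by at most $K\xi$. It changes the sum on the right, with its factor 2, by at most $2K\xi$, because $\|u_s^\star(z)\|_1\le1$. $\square$

The next lemma replaces the true Bellman errors by the forecasts.

**Lemma 11.** There is an absolute constant $c_1$ such that
$$
n\sum_{s,z}d_s(z)\langle u_s^\star(z),\mathcal E(z)\rangle
\le\sum_i\langle u^\star_{k(i)}(z_i),e_i\rangle+c_1(m+1)(\Sigma+K\Lambda).
$$

**Proof.** For $j=0,\dots,m$, form $S_j$ by keeping each triple of $S^\star$ independently with probability $2^{-j}$. Put $S_{m+1}=\varnothing$. Let $\mathbb E'$ denote expectation over these choices alone, with the run held fixed. Since $S_0=S^\star$ and $u^\varnothing=0$,
$$
u^\star=\sum_{j=0}^m\big(u^{S_j}-u^{S_{j+1}}\big)=\sum_{j=0}^m8\cdot2^j\,b_{\tau_j},\qquad \tau_j=(j,S_j,S_{j+1}). \tag{8}
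$$
Lemma 9(ii) holds for every possible value of $\tau_j$, so we may average it under $\mathbb E'$. We bound the two kinds of terms on its right side.

*Second moments.* For any fixed $s,z$, any fixed $y\in[-2,2]^{\mathcal F}$, and $0\le j\le m+1$,
$$
\mathbb E'\langle u_s^{S_j}(z)-u_s^\star(z),y\rangle^2\le6800\cdot2^j\sigma_s(z).
$$
For $j\le m$, this is Theorem 2 with $\phi_t=y(f^t)/2$. For $j=m+1$, the left side is at most 4, while $2^{m+1}\sigma_s(z)\ge1$. Applying the bound at levels $j$ and $j+1$ gives
$$
\mathbb E'\langle b_{\tau_j}(s,z),y\rangle^2\le\frac{4^{-j}}{64}\cdot2\cdot6800\,(2^j+2^{j+1})\,\sigma_s(z)\le640\cdot2^{-j}\sigma_s(z).
$$
The vectors $\Delta_i$ and $\Delta_i-e_i$ are fixed under $\mathbb E'$. We can therefore apply this bound to each episode separately. The second-moment sum in Lemma 9(ii) has expectation at most $1280\cdot2^{-j}\Sigma$.

*Prior weights.* We have $\mathbb E'(|S_j|+|S_{j+1}|)\le2\cdot2^{-j}K$. Also $\log(16(m+1)/\delta')\le3\Lambda$ and $2^{-j}K\ge1/2$. Thus
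$$
\mathbb E'\log\frac1{P(\tau_j)\delta'}\le3\Lambda+2\cdot2^{-j}K\Lambda\le8\cdot2^{-j}K\Lambda .
$$

The averaged right side of Lemma 9(ii) is therefore at most $2^{-j}(1280\Sigma+16K\Lambda)$. Multiply by $8\cdot2^j$ and sum over $j$. The left side is linear in the test vector, so (8) gives the claim. $\square$

**Lemma 12.** $\displaystyle\sum_i\langle u^\star_{k(i)}(z_i),e_i\rangle\le\tfrac12\Sigma+34K\Lambda$.

**Proof.** By Lemma 9(i), every candidate set contains $Q^\star$. In particular it is nonempty, so $f^t\in\mathcal F_t$ for all $t$. The left side equals
$$
\sum_i\sum_{t>k(i)}\omega^\star_{k(i),t}(z_i)\,e_i(f^t)
\le\frac12\sum_i\sum_{t>k(i)}\omega^\star_{k(i),t}(z_i)^2+\frac12\sum_t\sum_{i\le(t-1)n}e_i(f^t)^2 .
$$
The first term is at most $\Sigma/2$ by Theorem 1(a). The second is at most $34K\Lambda$ by the definition of $\mathcal F_t$. $\square$

## E Proofs for Section 5.2

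**Proof of Theorem 4.** Work on the event of Lemma 9. Since $J^\star=v(Q^\star)$, identity (7) gives
$$
\mathrm{Reg}=n\sum_k\big(v(Q^\star)-v(f^k)\big)+2\sum_hn\sum_k\mathbb E^{\pi_{f^k}}\Delta_h(f^k).
$$
Because $Q^\star\in\mathcal F_k$, we have $\hat v_k(f^k)\ge\hat v_k(Q^\star)$. By Lemma 9(iv), the first term is at most
$$
n+\sum_{k=2}^K\sqrt{\frac{2n\Lambda}{k-1}}\le n+\sqrt{8nK\Lambda}\le3(nC+K\Lambda).
$$
At each layer, Lemmas 10–12 give
$$
n\sum_{k,z}d_k(z)\mathcal E(z,f^k)\le n\Gamma+3T\xi+\Sigma+68K\Lambda+2c_1(m+1)(\Sigma+K\Lambda).
$$
Lemma 10 and Lemma 9(iii) also give
$$
n\Gamma\le(1+\log K)(nC+T\xi),\qquad \Sigma\le2n\Gamma+2T\xi+K\Lambda .
$$
Both $m+1$ and $1+\log K$ are $O(\log(2K))$. Each layer thus contributes $O(\log^2(2K)(nC+K\Lambda+T\xi))$, and summing over the layers proves the theorem. $\square$

**Proof of Corollary 5.** We may take $c_0\ge1$. Choose the least $K$ satisfying $K\ge3c_0HC\log^2(2K)/\epsilon$, and set $n=\lceil3c_0H\Lambda\log^2(2K)/\epsilon\rceil$. Theorem 4 bounds the suboptimality of the output by
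$$
c_0H\log^2(2K)\big(C/K+\Lambda/n+\xi\big)\le\epsilon.\qquad\square
$$

**Proof of Corollary 7.** Let $\mathcal W$ consist of the functions $1/(w_1+\dots+w_N)$ with $w_l\in\mathcal W_0$, defined to be zero wherever the sum is zero or infinite. Then $|\mathcal W|\le|\mathcal W_0|^N$.

Fix $h$. Take covering policies $\pi_1,\dots,\pi_N$ from Definition 6, with repetitions if necessary, and put $\lambda_h=\sum_ld_h^{\pi_l}$. For $\pi\in\Pi$, let $w\in\mathcal W$ be built from $w_l=d_h^{\pi_l}/d_h^\pi$. Consider a pair $z$ with $\lambda_h(z)>0$.

- If $d_h^\pi(z)>0$, then $w(z)=d_h^\pi(z)/\lambda_h(z)$.
- If $d_h^\pi(z)=0$, then some $w_l(z)$ is infinite, so $w(z)=0$.

Thus $w\lambda_h=d_h^\pi$ on the support of $\lambda_h$. The mass of $d_h^\pi$ outside this support is at most $\xi_\epsilon$. Hence Assumption B holds and Corollary 5 applies. The value of $K$ in that corollary, and therefore $\xi_\epsilon$, does not depend on $\mathcal W$.

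To bound $N_\xi$, repeatedly select a policy with more than $\xi$ mass outside the supports already selected. Each selection adds more than $\xi$ to the mass of their union under $\max_\pi d_h^\pi$. This measure has total mass at most $C$, so there are at most $C/\xi$ selections. $\square$

**Proof of Theorem 8.** Set $\gamma=\frac18\sqrt{LHA/T}\le\frac18$. A state consists of a context $x\in[L]$, the layer, and a flag that is on or off. Each episode starts with a uniform context and the flag on. The context never changes.

The actions are $0,\dots,A$. While the flag is on, action 0 gives no reward and leaves it on. An action $a\ge1$ at layer $h$ pulls the arm $(h,a)$, gives a Bernoulli reward and turns the flag off. The flag then stays off, and there are no further rewards. For $\theta\in([H]\times[A])^L$, the MDP $M_\theta$ gives arm $\theta_x$ mean $1/2+\gamma$ in context $x$, and every other arm mean $1/2$.

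Let $\mathcal F$ consist of the optimal action-value functions of these MDPs. The transitions do not depend on $\theta$ and are deterministic given the context. Each greedy policy therefore has occupancy $1/L$ on the pairs it visits. Let $\mathcal W$ contain the indicator of this set for each greedy policy, and let $\lambda_h$ equal $1/L$ on layer $h$ and zero elsewhere. Then both assumptions hold with $\xi=0$. Each layer has at most $2L(A+1)$ pairs, so $C\le2(A+1)$.

Let $Y_{x,b}$ be the probability that the output policy pulls arm $b$ in context $x$. Its suboptimality in $M_\theta$ is at least $\gamma Z$, where
$$
Z=\frac1L\sum_x(1-Y_{x,\theta_x})\in[0,1].
$$

Fix $x$ and the other coordinates of $\theta$. Let $\mathbb P_b$ be the law of the interaction when $\theta_x=b$. Let $\mathbb P_0$ be the law when all arms in context $x$ have mean $1/2$. If $T_b$ counts the pulls of $b$ in this context, then $\sum_b\mathbb E_0T_b\le T/L$. The chain rule for relative entropy gives
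$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_b)=-\tfrac12\log(1-4\gamma^2)\,\mathbb E_0T_b\le4\gamma^2\,\mathbb E_0T_b .
$$
Using $\sum_bY_{x,b}\le1$, Pinsker's inequality and concavity of the square root,
$$
\frac1{HA}\sum_b\mathbb E_bY_{x,b}\le\frac1{HA}+\gamma\sqrt{\frac{2T}{LHA}}<\frac34 .
$$
It follows that $\mathbb EZ\ge1/4$ for uniformly random $\theta$, and hence for some fixed $\theta$. Since $Z\le1$, this implies $\Pr(Z>1/8)\ge1/7$. On that event, the suboptimality exceeds $\gamma/8=\frac1{64}\sqrt{LHA/T}$. $\square$
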